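# Minimax Optimal Policy Optimization for Markov Equilibria with a Dyadic Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization attains the minimax rate in single-agent tabular reinforcement learning when $S>H$ (Wu et al., 2022). With many agents it is also the standard way to avoid an exponential dependence on their number, but there its optimality has been open. Consider a general-sum Markov game with $S$ states, $A$ actions per player and horizon $H$. The best known bounds for learning a Markov $\epsilon$-coarse correlated equilibrium online are $\tilde O(H^6S^2A/\epsilon^2)$ and $\Omega(H^3SA/\epsilon^2)$ episodes. We close this gap from both sides. Our algorithm, Policy Optimization with a Dyadic Cover (PO-DC), runs in polynomial time and uses $\tilde O(H^4S^2A/\epsilon^2+H^3S^3/\epsilon)$ episodes. We also prove that every algorithm needs $\tilde\Omega(H^4S^2A/\epsilon^2)$ episodes when $\epsilon$ is polynomially small and the joint action space is polynomially large.

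## 1 Introduction

Policy optimization improves an action distribution at each state by small regularized steps. Whether such local updates can be statistically optimal is a basic question in reinforcement learning (RL). Cai et al. (2020) and Shani et al. (2020) showed that they can explore. Wu et al. (2022) proved the regret bound $\tilde O(\sqrt{SAH^3K}+\sqrt{AH^4K})$ for a large number $K$ of episodes, which is optimal when $S>H$.

With one agent, value iteration is optimal too. The question matters more with $m$ agents. A table of joint action values then has $A^m$ entries per state, and the general algorithms that avoid this cost all let each player run a no-regret policy update at each state. Their natural target is a *Markov* coarse correlated equilibrium (CCE), in which play depends only on the current step and state. The published upper and lower bounds for this problem differ by a factor of $H^3S$. We determine the rate and show that policy optimization attains it.

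| Result | Output policy | Episodes, up to logarithms |
|---|---|---|
| Liu et al. (2021) | Markov | $H^4S^2A^m/\epsilon^2$ |
| Jin et al. (2021) | history dependent | $H^5SA/\epsilon^2$ |
| Daskalakis et al. (2023) | Markov | $\mathrm{poly}(H)S^3A/\epsilon^3$ |
| Cui et al. (2023); Wang et al. (2023) | Markov | $H^6S^2A/\epsilon^2$ |
| **Theorem 3.1** | Markov | $H^4S^2A/\epsilon^2+H^3S^3/\epsilon$ |
| Lower bound (Domingues et al., 2021) | Markov | $H^3SA/\epsilon^2$ |
| **Lower bound (Theorem 3.2)** | Markov | $H^4S^2A/\epsilon^2$ |

### 1.1 Main Contributions

The minimax number of episodes is $\tilde\Theta(H^4S^2A/\epsilon^2)$ in the regime of Theorem 3.2. This regime includes logarithmically many players with two actions each, and a constant number of players with polynomially many actions.

**Algorithmic innovations:**

- We organize exploration along a binary tree of time intervals. When a new policy leaves the explored region, only one interval is solved again. In total $\tilde O(SH)$ single steps are solved, whereas restarting backward induction solves $\tilde O(SH^2)$.
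- All players update simultaneously, with one fixed step size, and their errors are controlled by variances. The number of players enters the sample bound only through a logarithm.

**Analytical innovations:**

- A weighted logarithmic potential pays for each repeated interval in proportion to its length.
- We construct games in which every approximate Markov CCE encodes the result of $\tilde\Omega(SH)$ consecutive learning problems. Each takes $\tilde\Omega(H^3SA/\epsilon^2)$ episodes and cannot start before its predecessor ends.

### 1.2 Related Work

Recent single-agent work treats adversarial losses. Kulkarni et al. (2026) and Levy et al. (2026) obtain the optimal dependence on $S$, and Li and Tsuchiya (2026) obtain the minimax leading term. These results assume fixed transitions, which a player facing other learners does not have.

V-learning (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023) first avoided the factor $A^m$, with history-dependent output. Daskalakis et al. (2023), Cui et al. (2023) and Wang et al. (2023) obtain Markov output by backward induction over a policy cover. We use that template and change both the cover and the local learner. With a generative model, Li et al. (2022) use $\tilde O(H^4S\sum_iA_i/\epsilon^2)$ samples, where player $i$ has $A_i$ actions. The corresponding lower bound has $\max_iA_i$ in place of the sum, and Chen et al. (2026, §7.2.4) conjecture that it is tight. Corollary 3.3 confirms this.

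Several tools are borrowed. Cancelling estimation error inside log-barrier mirror descent follows Lee et al. (2020). Logarithmic design potentials appear in reward-agnostic exploration (Li et al., 2024), and our indexing is that of Fenwick (1994). The lower bound draws on hidden-path query bounds (Hirsch et al., 1989; Babichenko, 2016) and on circuit gadgets for stochastic games (Daskalakis et al., 2023). It also uses two-threshold purification (Deligkas et al., 2022) and the absorbing states of Domingues et al. (2021).

## 2 Preliminaries

A Markov game has $m$ players, $S$ states, steps $h=0,\dots,H-1$ and a fixed initial state $s_0$. Each player has $A\ge2$ actions, and smaller action sets are padded with duplicates. At step $h$, the joint action $\mathbf a$ in state $s$ gives player $i$ the reward $r_{i,h}(s,\mathbf a)\in[0,1]$. The next state is drawn from $P_h(\cdot\mid s,\mathbf a)$.

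Rewards and transitions are unknown. The learner controls all players, plays episodes from $s_0$, and observes the states and rewards along them.

A Markov policy $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ over joint actions, sampled afresh at each step. Let $V_i^\pi$ be the expected total reward of player $i$, and let $\pi_{-i}$ be the marginal policy of the others. Define
$$\mathrm{Gap}(\pi)=\max_i\max_{\pi_i'}\big(V_i^{\pi_i'\times\pi_{-i}}-V_i^\pi\big).$$
The deviating player faces an MDP, so $\pi'_i$ may be taken Markov. We call $\pi$ a *Markov $\epsilon$-CCE* if $\mathrm{Gap}(\pi)\le\epsilon$.

**Notations and Definitions.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2mSAH/(\epsilon\delta))$, where $\delta$ is the failure probability. Measures on states are row vectors, functions are column vectors, and division is coordinatewise. For the upper bound we pad the horizon so that $H=2^D$ with $D\ge1$.

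## 3 PO-DC: Policy Optimization with a Dyadic Cover

Let $\iota=C\ln(2mSAH/(\epsilon\delta))$ for a large absolute constant $C$, and set
$$\kappa=\frac{\epsilon}{20H^2},\quad \lambda=\frac{\kappa}{84\iota},\quad \gamma=\frac1{4D},\quad b=\frac{\epsilon}{6SH(D+1)},$$
$$\tau=\frac bH,\quad \beta=\frac{\tau}{2S(D+1)},\quad N=\Big\lceil\frac{40A\iota}{\lambda b}+\frac{16\iota SH}{\gamma^2b}\Big\rceil .$$

**The cover.** For $1\le c<H$, let $w_c$ be the largest power of two dividing $c$, and call $c-w_c$ the parent of $c$. Put $w_0=H$. This defines a tree of depth $D$ in which the subtree of $c$ is $[c,c+w_c)$. Also $\sum_cw_c\le H(D+1)$.

For each $c$ with parent $h$ and each state $s$, we store two objects:

- A *route*, which is a distribution over Markov policies for the steps $[h,c)$. It is initially arbitrary.
- A row $K_c(s,\cdot)$ of a substochastic matrix, which underestimates the law of the state at step $c$ under this route. It is initially zero.

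To *roll in to $c$*, we roll in to $h$, observe $s$, draw a policy from its route, and follow that policy until step $c$. Define
$$\mu_0=\mathbf 1_{s_0}+\beta\mathbf 1,\qquad \mu_c=\mu_hK_c+\beta\mathbf 1,\qquad W_c=\sum_{j\in[c,c+w_c)}K_{c\to j}\frac{w_j}{\mu_j}.\tag{1}$$
Here $K_{c\to j}$ is the product of the matrices along the tree path from $c$ to $j$, and $K_{c\to c}=I$. These quantities always refer to the current matrices.

**The policy update.** The routine Stage$(h)$ rolls in to $h$ in $N$ episodes. At each state $s$, each player $i$ runs a fresh copy of the following learner, with $p_1$ uniform.

On visit $t$, the player draws $a_t\sim p_t$ independently of the others and observes $Y_t=r_{i,h}+\bar V_{i,h+1}(s_{h+1})$, where $\bar V_{i,H}=0$. Let $v_t$ be the mean of $Y_1,\dots,Y_{t-1}$, with $v_1=0$, and let $Z_t=Y_t-v_t$. Let $\rho_t(a)=\max_{j\le t}1/p_j(a)$, with $\rho_0=0$. The update is
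$$g_t(a)=\lambda\frac{Z_t\mathbb 1[a_t=a]}{p_t(a)}+\frac{\rho_t(a)-\rho_{t-1}(a)}4,\qquad p_{t+1}=\operatorname*{argmax}_{p:\ \min_ap(a)\ge1/(AN)}\ \langle p,g_t\rangle-\mathcal D(p,p_t).$$
The maximum is over distributions, and $\mathcal D$ is the Bregman divergence of $-\sum_a\ln p(a)$.

Suppose $s$ receives $n\ge1$ visits. Let $\bar Y$ and $\hat\sigma^2=\frac1n\sum_t(Y_t-\bar Y)^2$ be the empirical mean and variance for player $i$. Set
$$\pi_h(\cdot\mid s)=\frac1n\sum_{t=1}^n\bigotimes_{i'=1}^m p_t^{i'},\qquad \bar V_{i,h}(s)=\min\Big\{H-h,\ \bar Y+2\kappa\hat\sigma^2+\frac{8A\iota}{\lambda n}\Big\}.\tag{2}$$
If $n=0$, the policy is arbitrary and $\bar V_{i,h}(s)=H-h$.

**Algorithm 1 (PO-DC).** Run Solve$(0,H)$ and output $\pi$. The routine Solve$(h,\ell)$ is as follows.

1. If $\ell=1$, run Stage$(h)$ and return. Otherwise put $c=h+\ell/2$, so that $w_c=\ell/2$.
2. Run Solve$(c,\ell/2)$ and then Solve$(h,\ell/2)$.
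3. In $N$ episodes, roll in to $h$ and follow $\pi$ until $c$. Let $n(s)$ count the episodes with $s_h=s$, and let $n(s,y)$ count those that also have $s_c=y$. Set
$$\hat P(s,y)=\frac{(n(s,y)-\iota/\gamma)_+}{(1+\gamma)n(s)},$$
with a zero row if $n(s)=0$.
4. Put $X(s)=\mu_h(s)(\hat PW_c)(s)$ and $U(s)=\mu_h(s)(K_cW_c)(s)$. Return if
$$X(s)\le(1+\gamma)U(s)+w_c\quad\text{for all }s.\tag{3}$$
5. Otherwise choose one violating $s$ and put $\alpha=\gamma w_c/(8X(s))$. Replace $K_c(s,\cdot)$ by $(1-\alpha)K_c(s,\cdot)+\alpha\hat P(s,\cdot)$. Mix a copy of $\pi$ into the corresponding route with weight $\alpha$. Go to line 2.

**Theorem 3.1 (Upper bound).** For every $\epsilon\in(0,H]$ and $\delta\in(0,1)$, PO-DC runs in polynomial time and uses
$$\tilde O\Big(\frac{H^4S^2A}{\epsilon^2}+\frac{H^3S^3}{\epsilon}\Big)$$
episodes. With probability at least $1-\delta$ it outputs a Markov $\epsilon$-CCE.

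The first term dominates whenever $\epsilon\le HA/S$.

**Theorem 3.2 (Lower bound).** There is an absolute constant $C$ such that the following holds. Suppose
$$\epsilon\le(SAH)^{-18},\qquad \min\{S,H\}\ge C\log^2(1/\epsilon),\qquad A^m\ge\epsilon^{-C}.$$
Consider any learner that, in every such game, outputs a Markov $\epsilon$-CCE with probability at least $1/2$. Its budget of episodes is at least
$$\frac{H^4S^2A}{C\epsilon^2\log^5(1/\epsilon)}.$$

The learner may be centralized and computationally unbounded. For example, take $S=H$ large and $\epsilon=(SAH)^{-18}$. The conditions then hold with $O(\log S)$ players if $A=2$, and with a constant number of players if $A=S$. Some condition on $m$ is necessary, since $\tilde O(H^3SA/\epsilon^2)$ episodes suffice for one player. The bound also applies to Markov correlated and Nash equilibria, because these are CCEs.

**Corollary 3.3 (Generative model).** If any $(h,s,\mathbf a)$ can be sampled directly, then $\tilde O(H^4SA/\epsilon^2)$ single transitions suffice to find a Markov $\epsilon$-CCE with probability $1-\delta$, for all $m$ and all $\epsilon\in(0,H]$.

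## 4 Technique Overview

**The Cost of One Step.** A state visited $n$ times contributes two errors. The first is a constant times $\kappa$ times a conditional second moment. These add up to $O(\kappa H^2)$ along a trajectory, as in the total variance argument of Azar et al. (2017). The second is $\tilde O(A/(\lambda n))$. Under a good cover, one step therefore needs $\tilde O(H^3SA/\epsilon^2)$ episodes.

**Local Restarts.** A new equilibrium may reach poorly covered states. Solving those states again changes the games at all earlier steps. Testing coverage only from $s_0$ makes each discovery cost $H$ calls to Stage. Testing only between adjacent steps loses a factor $1+\gamma$ at each of $H$ steps. In our tree this factor compounds only $D$ times. A failed test at $c$ repeats an interval of length $2w_c$ and raises $\sum_{j,s}w_j\ln\mu_j(s)$ by $\Omega(\gamma^2w_c)$.

**Why Restarts Are Necessary.** In the hard game, values carry information backward in time and drive a circuit. Each block of the circuit turns a secret key into the next key, provided that $\tilde\Omega(S)$ bandit problems at a single step have been solved. One pass through the horizon advances $\tilde\Omega(H)$ keys. The last of these opens a path from the start of the episode to a rarely visited memory register at its end. Equilibrium forces the policy there to store the key. Since the policy is Markov, the circuit sees that stored key and must continue from it. There are $\tilde\Omega(S)$ registers.

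## 5 Proof of Theorem 3.1

Except in Lemma 5.4, we work outside the failure event of Appendix A, which has probability at most $\delta$.

A call Solve$(h,\ell)$ changes $\pi_j$ and $\bar V_{i,j}$ only for $j\in[h,h+\ell)$. It changes $K_j$ and $\mu_j$ only for $j\in(h,h+\ell)$. In its last pass it solves the right half, then the left half, and then changes nothing. By induction, the last run of Stage$(h)$ uses the final $\bar V_{i,h+1}$ and the final $\mu_h$.

### 5.1 A warm-up: from coverage to equilibrium

**Lemma 5.1 (One stage).** After Stage$(h)$, fix a player $i$ and a state $s$ with $n$ visits. Let $\xi=r_{i,h}(s,\mathbf a)+\bar V_{i,h+1}(s')-\bar V_{i,h}(s)$, where $s'\sim P_h(\cdot\mid s,\mathbf a)$. For every action $a$ of player $i$,
$$\mathbb E_{a\times\pi_{-i}}[\xi-\kappa\xi^2]\le0,\qquad \mathbb E_\pi[-\xi-9\kappa\xi^2]\le\min\Big\{H,\frac{10A\iota}{\lambda n}\Big\}.$$

*Proof.* See Appendix B.1. ∎

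Put $b_h(s)=\min\{H,b/\mu_h(s)\}$. If $\mu_h(s)\ge\tau$, then $n\ge N\mu_h(s)/4$ by Appendix A. Otherwise $b_h(s)=H$. In both cases the last bound in Lemma 5.1 is at most $b_h(s)$.

**Lemma 5.2 (Gap bound).** The output satisfies $\mathrm{Gap}(\pi)\le10\kappa H^2+\mathbb E_\pi\sum_hb_h(s_h)$.

*Proof.* Let $M_h\in[0,H]$ be an adapted process with increments $\xi_h$. Suppose $\mathbb E_h\xi_h\le\theta\,\mathbb E_h\xi_h^2+e_h$, where $e_h\ge0$ and $0\le2\theta H\le1$. The conditional drift of $M_h-\theta M_h^2$ is
$$(1-2\theta M_h)\mathbb E_h\xi_h-\theta\,\mathbb E_h\xi_h^2\le e_h.$$
Hence $\mathbb EM_H\le M_0+\theta H^2+\mathbb E\sum_he_h$.

Take $M_h=\sum_{j<h}r_{i,j}+\bar V_{i,h}(s_h)\in[0,H]$. Under any deviation, Lemma 5.1 gives
$$V_i^{\pi_i'\times\pi_{-i}}\le\bar V_{i,0}(s_0)+\kappa H^2.$$
Under $\pi$, apply the same fact to $H-M_h$ with $\theta=9\kappa$. This gives
$$\bar V_{i,0}(s_0)\le V_i^\pi+9\kappa H^2+\mathbb E_\pi\sum_hb_h(s_h).\qquad∎$$

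### 5.2 How to obtain coverage

**Lemma 5.3 (Coverage).** The output satisfies $\mathbb E_\pi\sum_hb_h(s_h)\le3bSH(D+1)$.

*Proof.* See Appendix B.2. ∎

**Lemma 5.4 (Number of calls).** On every sample path, Stage and line 3 are each run $O(SHD^3\ln(2/\beta))$ times.

*Proof.* Let $\Phi=\sum_{j,z}w_j\ln\mu_j(z)$. Since $\beta\le\mu_j\le2$, this potential lies in an interval of length $SH(D+1)\ln(2/\beta)$. We show that a failed test at $c$ raises it by at least $\gamma^2w_c/32$.

Let $s$ be the chosen state, and write $w=w_c$, $X=X(s)$ and $U=U(s)$. Primes denote values after the update. Only the subtree of $c$ changes. For $j$ in this subtree, $\mu_j$ is $\mu_cK_{c\to j}$ plus a nonnegative vector that does not change. Jensen's inequality gives
$$\ln\frac{\mu_j'(z)}{\mu_j(z)}\ge\sum_y\frac{\mu_c(y)K_{c\to j}(y,z)}{\mu_j(z)}\ln\frac{\mu'_c(y)}{\mu_c(y)}.$$
Define
$$m_y=\mu_c(y)W_c(y)\ge w,\qquad x_y=\frac{\mu_h(s)\hat P(s,y)}{\mu_c(y)},\qquad u_y=\frac{\mu_h(s)K_c(s,y)}{\mu_c(y)}\le1.$$
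Multiplying the Jensen bound by $w_j$ and summing yields
$$\Phi'-\Phi\ge\sum_ym_y\ln\big(1+\alpha(x_y-u_y)\big).$$

We have $\sum_ym_yx_y=X$, $\sum_ym_yu_y=U$ and $X>(1+\gamma)U+w$. It follows that $\alpha\le1/8$, that $X-U\ge\gamma X/2$, and that $x_y,u_y\le X/w$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$\Phi'-\Phi\ge\alpha(X-U)-\alpha^2\sum_ym_y(x_y^2+u_y^2)\ge\frac{\alpha\gamma X}2-\frac{2\alpha^2X^2}w=\frac{\gamma^2w}{32}.$$

The total length of the calls at one recursion depth equals that at the previous depth, plus $2w_c$ for each failed test there. The number of leaves is therefore
$$H+2\sum_{\text{failed tests}}w_c\le H+64\gamma^{-2}SH(D+1)\ln(2/\beta).$$
Every pass makes two recursive calls, so there are no more tests than leaves. ∎

*Proof of Theorem 3.1.* Lemmas 5.2 and 5.3 give $\mathrm{Gap}(\pi)\le\epsilon/2+\epsilon/2$. By Lemma 5.4 the algorithm uses $\tilde O(SHN)$ episodes, and $N=\tilde O(H^3SA/\epsilon^2+H^2S^2/\epsilon)$. Policies are stored as mixtures of product distributions, so all operations take polynomial time. ∎

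*Proof of Corollary 3.3.* Run the stages once, backward, giving every state $N=\lceil20HA\iota/(\lambda\epsilon)\rceil$ visits. The proof of Lemma 5.2 applies with $b_h=\epsilon/(2H)$. The number of samples is $HSN=\tilde O(H^4SA/\epsilon^2)$. ∎

## 6 Conclusion and Future Work

In the regime of Theorem 3.2, learning a Markov CCE online takes $\tilde\Theta(H^4S^2A/\epsilon^2)$ episodes, and policy optimization attains this rate. Our guarantees concern sample complexity rather than regret. We have not determined the rate for large $\epsilon$ or for two players. We also do not know whether the term $H^3S^3/\epsilon$ can be removed.

## A Failure Events

For adapted variables with $|X_t|\le1$, the inequality $e^x\le1+x+x^2$ and Markov's inequality give, with probability at least $1-e^{-\iota}$,
$$\sum_tX_t\le\sum_t\mathbb E_tX_t+\sum_t\mathbb E_tX_t^2+\iota.\tag{4}$$
Here $\mathbb E_t$ conditions on the past before round $t$.

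**Kernels.** In line 3, let $P$ be the true kernel of $\pi$ from step $h$ to step $c$. Condition on $n(s)$ and apply (4) to $\pm\gamma$ times the transition indicators. We get $|n(s,y)-n(s)P(s,y)|\le\gamma n(s)P(s,y)+\iota/\gamma$, and hence
$$\hat P(s,y)\le P(s,y)\le\frac{1+\gamma}{1-\gamma}\hat P(s,y)+\frac{4\iota}{\gamma n(s)}.\tag{5}$$

**Counts.** As long as (5) has held, each $K_c$ is entrywise at most the true kernel of its routes. The terms $\beta\mathbf 1$ in (1) contribute total mass at most $(D+1)S\beta=\tau/2$ to $\mu_h$. A state with $\mu_h(s)\ge\tau$ is therefore reached with probability at least $\mu_h(s)/2$. Since $N\tau\ge16\iota$, Chernoff's bound gives, with probability at least $1-e^{-\iota}$ in each stage or test,
$$n(s)\ge N\mu_h(s)/4\quad\text{if }\mu_h(s)\ge\tau.\tag{6}$$

**Local learners.** In Stage$(h)$, the states reached at step $h$ do not depend on the local learners. We condition on these states, which fixes each $n$. Put
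$$f_t(a)=\mathbb E_t[Z_t-8\iota\lambda Z_t^2\mid a_t=a]\in[-2H,H].$$
For each power of two $r\le2AN$, apply (4) to
$$X_t=-\frac{8\iota\lambda}{r}\,\frac{Z_t\mathbb 1[a_t=a]}{p_t(a)}\,\mathbb 1[\rho_t(a)\le r].$$
For the choice $r\in[\rho_n(a),2\rho_n(a))$ this gives
$$\sum_t\frac{Z_t\mathbb 1[a_t=a]}{p_t(a)}\ge\sum_tf_t(a)-\frac r{8\lambda}.$$
The second terms of $g_t(a)$ sum to $\rho_n(a)/4\ge r/8$. Therefore
$$\sum_tg_t(a)\ge\lambda\sum_tf_t(a).\tag{7}$$
Finally, let $d_t=Y_t-\mathbb E_tY_t$. Applying (4) to $\kappa d_t$ and to $d_t^2/H^2$ gives
$$\sum_td_t\le\kappa\sum_t\mathbb E_td_t^2+\frac\iota\kappa,\qquad\sum_td_t^2\le2\sum_t\mathbb E_td_t^2+H^2\iota.\tag{8}$$

The failure event is that any of (5)–(8) ever fails. Lemma 5.4 bounds the number of these inequalities deterministically by a polynomial. A union bound over the first failure gives probability at most $\delta$.

## B Missing Proofs for Section 5

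### B.1 Proof of Lemma 5.1

Let $c_t(a)=p_t(a)(\rho_t(a)-\rho_{t-1}(a))=1-\rho_{t-1}(a)/\rho_t(a)$. Then $c_t(a)\in[0,1]$ and $\sum_tc_t(a)\le1+\ln N\le\iota$. Also $|p_t(a)g_t(a)|\le1/2$.

For any feasible $u$, the optimality of $p_{t+1}$ gives
$$\langle u-p_{t+1},g_t\rangle\le\mathcal D(u,p_t)-\mathcal D(u,p_{t+1})-\mathcal D(p_{t+1},p_t).$$
For $|x|\le1/2$ we have $\sup_{r>0}\{(r-1)x-(r-1-\ln r)\}=-x-\ln(1-x)\le x^2$. Using this in each coordinate and summing over $t$,
$$\sum_t\langle u-p_t,g_t\rangle\le\mathcal D(u,p_1)+\sum_{t,a}\big(p_t(a)g_t(a)\big)^2.$$

Take $u=(1-1/N)\mathbf 1_a+p_1/N$, for which $\mathcal D(u,p_1)\le A\ln N$. Note that
$$\langle p_t,g_t\rangle=\lambda Z_t+\tfrac14\sum_{a'}c_t(a'),\qquad\sum_{a'}\big(p_t(a')g_t(a')\big)^2\le2\lambda^2Z_t^2+\tfrac18\sum_{a'}c_t(a').$$
Since $n\le N$, we also have $\sum_tf_t(a)\le\sum_t\langle u,f_t\rangle+3H$. Combining these facts with (7) gives
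$$\sum_tf_t(a)\le\sum_tZ_t+2\lambda\sum_tZ_t^2+\frac{3A\iota}\lambda.\tag{9}$$

Fix a number $v\in[0,H]$ and put $\Sigma=\sum_t(Y_t-v)^2$. Hardy's inequality states that $\sum_t(\frac1t\sum_{j\le t}x_j)^2\le4\sum_tx_t^2$. It gives $\sum_t(v_t-v)^2\le H^2+4\Sigma$. Insert $Z_t^2\le2(Y_t-v)^2+2(v_t-v)^2$ on both sides of (9). By (2), averages over $t$ of the conditional expectations are expectations under $\pi_h(\cdot\mid s)$ or its marginal. We obtain
$$\mathbb E_{a\times\pi_{-i}}[Y-\kappa(Y-v)^2]\le\bar Y+\frac{\kappa\Sigma}n+\frac{4A\iota}{\lambda n},\tag{10}$$
where $Y$ is a fresh sample. Here we used $(64\iota+20)\lambda\le\kappa$ and $20\lambda^2H^2\le1$. Inequality (10) holds for all $v$ at once, so we may take $v=\bar V_{i,h}(s)$.

If $v=H-h$, the first claim follows from $Y\le H-h$. Otherwise $d=v-\bar Y$ lies in $[0,H]$ and $\Sigma/n=\hat\sigma^2+d^2$. The right side of (10) is then $\bar Y+d/2+\kappa d^2\le v$, which proves the first claim.

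For the second claim, let $q=\mathbb E_\pi(Y-v)^2$, so that $nq=\sum_t[\mathbb E_td_t^2+(\mathbb E_tY_t-v)^2]$. By (8),
$$\bar Y\le\mathbb E_\pi Y+\kappa q+\frac\iota{\kappa n},\qquad\hat\sigma^2\le\frac\Sigma n\le4q+\frac{2H^2\iota}n.$$
Substituting into (2) gives $v\le\mathbb E_\pi Y+9\kappa q+10A\iota/(\lambda n)$. The bound $H$ and the case $n=0$ are immediate. ∎

### B.2 Proof of Lemma 5.3

For an interval $[h,h+\ell)$ of the recursion, define
$$G_{h,\ell}(s)=\mathbb E_\pi\Big[\sum_{j=h}^{h+\ell-1}b_j(s_j)\,\Big|\,s_h=s\Big]\le\ell H.$$
Define also $W_{h,1}=1/\mu_h$ and $W_{h,2\ell}=W_{h,\ell}+\ell/\mu_h+K_cW_{c,\ell}$, where $c=h+\ell$. Then $W_{h,\ell}\ge\ell/\mu_h$, and unrolling the recursion gives $W_{c,w_c}=W_c$. We prove by induction that, whenever Solve$(h,\ell)$ returns,
$$G_{h,\ell}\le C_\ell\,b\,W_{h,\ell},\qquad C_\ell=e^{4\gamma\log_2\ell}.$$

The case $\ell=1$ is the definition of $b_h$. Consider a call of length $2\ell$, with $c=h+\ell$. Solving the left half changes nothing in the right half, so the bounds for both halves hold on return.

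If $\mu_h(s)<\tau$, then $G_{h,2\ell}(s)\le2\ell H\le2\ell b/\mu_h(s)\le bW_{h,2\ell}(s)$. Otherwise (5), (6) and the successful test (3) give
$$\begin{aligned}(PG_{c,\ell})(s)&\le\frac{1+\gamma}{1-\gamma}\,C_\ell\, b\,(\hat PW_c)(s)+\frac{\gamma b\ell}{\mu_h(s)}\\&\le\frac{(1+\gamma)^2}{1-\gamma}\,C_\ell\, b\Big[(K_cW_c)(s)+\frac\ell{\mu_h(s)}\Big].\end{aligned}$$
Since $(1+\gamma)^2/(1-\gamma)\le e^{4\gamma}$ and $G_{h,2\ell}=G_{h,\ell}+PG_{c,\ell}$, the induction is complete.

Finally, $C_H=e<3$. Since $\mu_0K_{0\to j}\le\mu_j$, we have $W_0(s_0)\le\mu_0W_0\le S\sum_jw_j\le SH(D+1)$. ∎

## C Proof of Theorem 3.2

Apart from $m,S,A,H,\epsilon$ and $\pi$, notation in this appendix is independent of the upper bound. By adding duplicate actions and an idle step, we may assume that $A$ is a power of two and $H$ is even. Set
$$L=8\lceil\log_2(1/\epsilon)\rceil,\quad M=\Big\lfloor\frac S{20L}\Big\rfloor,\quad B=\Big\lfloor\frac H{4L}\Big\rfloor,\quad R=\Big\lfloor\frac B{22}\Big\rfloor,\quad J=MR,$$
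$$\eta=(SAH)^{-6},\quad\zeta=\frac1{100SH},\quad\Delta=\frac{640\epsilon}B,\quad\Delta'=40B\Delta.$$
For large $C$, the hypotheses give $M\ge L$, $B\ge80$ and $\epsilon\le\eta^3$.

Draw *keys* $z_0,\dots,z_{SH}\in\{0,1\}^L$. The first half of $z_j$ encodes $j$. The second halves are independent and uniform. Write $\chi(a)=a\bmod2$ for an action $a$.

### C.1 The game

**Players.** There is a *solver*, an *auditor*, and two teams, numbered 0 and 1, of $\lceil5L/\log_2A\rceil$ *readers* each. The hypothesis on $A^m$ provides enough players, and any others are idle. A team's joint action is a string of at least $5L$ bits, each controlled by one reader.

There are three absorbing states: Win, Lose and Draw. In each of the last $H/2$ steps they pay the solver $1$, $0$ and $1/2$ respectively, and they pay the auditor one minus this amount. These two players get no other rewards.

**Nodes.** Some states, called nodes, form layers $d=0,\dots,BL+6$. Layer $d$ sits at step $BL+7-d$, so higher layers come earlier in the episode. At a node of layer $d$, team $d\bmod2$ acts. The node produces an *output* bit, determined by this team's action and the solver's action. Every member of the other team receives the output as a reward. Readers get no other rewards. Every layer except the top one includes two constant nodes, with outputs 0 and 1.

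A node has at most $5L$ *tests*. A test is a pair $(I,\theta)$, where $I$ is a nonempty set of nodes in the layer below and $\theta\in[0,|I|]$. One bit of the acting team's action is its *answer* to the test. From a node the game moves as follows.

- *Lottery*, with probability $1/H$. Go to Win with probability $(1+\text{bias})/2$, and otherwise to Lose. The bias is zero unless specified below.
- *Probe*, with probability $\eta$. Choose a test uniformly. If its answer is 1, go to a uniform node of $I$. If its answer is 0, go to the constant-1 node of the layer below with probability $\theta/|I|$, and otherwise to its constant-0 node. A node without tests goes to Draw.
- *Default exit*, otherwise. This is Draw unless specified below.

Given a Markov policy, let $x_v$ be the expected output of node $v$. A test is meant to ask whether $\sum_{v\in I}x_v\ge\theta$, and we describe tests in this way.

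The *plain reading* of $v$ is the answer to $x_v\ge1/2$. The *cautious reading* is the common answer to $x_v\ge1/5$ and $x_v\ge4/5$, or $\bot$ if the two answers differ. A *register* consists of $L$ nodes and is read bit by bit. A *copy* node outputs a plain reading. Below, readings are plain unless stated otherwise, and anything needed in a later layer is carried there by copies.

**Memory (layer 0).** There are registers $Z_1,\dots,Z_M$. Node $l$ of $Z_i$ has number $(i-1)L+l$. It outputs $\chi(a)$, where $a$ is the solver's action. Its bias is $\Delta'$ if $\chi(a)=z_{iR}[l]$. We write $Z_0$ for the constant $z_0$.

**Selection (layers 1–4).**

1. For $1\le i\le M$, node $e_i$ outputs whether the cautious reading of $Z_i$ is $z_{iR}$.
2. Node $p_i$ outputs the answer to $\sum_{i'\le i}x_{e_{i'}}\ge i-1/2$. Write $\sigma=\sum_ix_{p_i}$.
3. For $\theta\in\{1/3,2/3\}$ and $0\le i\le M$, node $(\theta,i,l)$ outputs bit $l$ of $Z_i$ if the answers say that $i-\theta\le\sigma<i+1-\theta$. Otherwise it outputs 0. Comparisons with thresholds outside $[0,M]$ are replaced by their truth values.
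4. Bit $l$ of register $F_\theta$ is the answer to $\sum_ix_{(\theta,i,l)}\ge1/2$.

Layer 4 also initializes registers $X_0=F_{1/3}$ and $X_1=0$, and a pointer bit $f=0$.

**Blocks.** Next come $B$ blocks of $L$ layers. Block $t$ performs the following operations in order. Operation 3 is padded with copies to fill the block, and each other operation takes one layer.

1. *Select.* Register $Q$ takes the value of $X_b$, where $b$ is the reading of $f$.
2. *Puzzles.* There are $LM$ puzzle nodes $(l,g)$. Each reads $Q$ and outputs $\chi(a)$ for the solver's action $a$. Its bias is $\Delta$ if the reading is a key $z_j$ with $j<SH$ and $a=a^*_{j,t,l,g}$.
3. *Combine.* A binary tree of XOR nodes computes bit $l$ of register $Y$ from the puzzles $(l,1),\dots,(l,M)$.
4. *Advance.* Let $b$ be the reading of $f$. The new pointer is $1-b$ if the cautious readings of $X_b$ and $X_{1-b}$ are $z_j$ and $z_{j+1}$ for some $j$. Otherwise it is $b$.
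5. *Write.* For each $b\in\{0,1\}$, a bit of $X_{1-b}$ takes the corresponding bit of $Y$ if its cautious reading of $f$ is $b$. Otherwise it is copied.
6. *Advance* again.

For each $(j,t,l)$, the *group* of arms $(a^*_{j,t,l,g})_{g\le M}$ is uniform subject to
$$\bigoplus_{g}\chi(a^*_{j,t,l,g})=z_{j+1}[l].\tag{11}$$
The groups are independent given the keys.

**Lanes and door.** There are two lanes of states, each with positions $1,\dots,ML$. The main lane leads to the next puzzle layer in time, or to Draw if there is none. The memory lane leads to layer 0.

On the way, for $r=\lfloor\log_2ML\rfloor,\dots,0$ in turn, the auditor has one step in which it may subtract $2^r$ from the position, provided the result is positive. The final position is the number of the puzzle or memory node entered. Thus the auditor can reach exactly the nodes numbered at most its starting position, and a Markov policy suffices to do so.

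For every node in a puzzle layer, including copies and constants, the default exit is position $ML$ of the main lane.

After the blocks there is one copy layer. The top layer is a single node, the *door*, with output 0. It reads $X_0$, $X_1$ and $F_{2/3}$. Let $j$ be the largest index of a key among these three readings. If $j$ exists and $j\ge R$, the default exit is position $L\min\{M,\lfloor j/R\rfloor\}$ of the memory lane. Team 0 acts at the door, whereas the memory nodes pay team 1.

**Start.** From $s_0$, the game enters the door or position $ML$ of the main lane, each with probability $(1-\eta)/2$. With probability $\eta$ it enters a *survey* state. At each step, the survey state moves with probability $1/H$ to a uniform node of the next step, and otherwise persists. It never enters layer 0, and goes to Draw at that point instead.

Under any policy, every node outside layer 0 is therefore visited with probability at least $\eta/(2SH)$. Each step uses at most $7ML+4\le S$ states. Every episode is absorbed by step $BL+8\le H/2$.

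### C.2 Every equilibrium stores the last key

Fix the keys, the arms and a Markov $\epsilon$-CCE $\pi$. Call a test *decided* if $|\sum_{v\in I}x_v-\theta|\ge1/20$.

**Lemma C.1 (Readers).** At every node, with probability at least $1-\zeta$ under $\pi$, all decided tests are answered correctly.

*Proof.* Fix a decided test at a node $v$, and consider the reader who answers it. At every state, this reader's action value under $\pi$ is a function of its own action plus a function of the others' actions. Indeed, its action is ignored where its team does not act. Where its team acts, it receives no reward, the lottery is worth zero to it, and the probe term is a sum over tests. The default exit is either independent of the actions or, at the door, worth zero to it.

Let the reader deviate by sampling its own marginal independently at every state, and correcting this one answer at $v$. By the separability just noted, the expected advantage of the deviation is zero at every other state.

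The nodes in the layer below $v$ share one default exit. The reader's value at such a node $v'$ is therefore $x_{v'}$, plus a common constant, plus a term in $[0,\eta H]$. Correcting a wrong answer gains at least
$$\frac\eta{5L}\Big(\frac1{20S}-\eta H\Big)\ge\frac\eta{200LS}.$$
The gain of a deviation is the sum of its expected advantages along the trajectory. Hence
$$\epsilon\ge\frac\eta{2SH}\cdot\frac\eta{200LS}\cdot\Pr(\text{wrong answer}).$$
A union bound over the tests gives an error probability of at most $2000L^2S^2H\eta\le\zeta$. ∎

Say that a node *holds* the bit $b$ if $|x_v-b|\le1/10$, and *shows* $b$ if $|x_v-b|\le1/4$. Use the same words for registers. For answers that are correct on all decided tests:

- The plain reading of a node that shows $b$ is $b$.
- The cautious reading of a node that holds $b$ is $b$.
- A cautious reading can be $b$ only if the node shows $b$.

If all such answers give a node the output $b$, then $|x_v-b|\le\zeta$ by Lemma C.1. In particular, a copy of a node that shows $b$ holds $b$.

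For a puzzle or memory node $v$, let $\mathrm{err}_v$ be the probability under $\pi$ that its bias is zero. Let $\mathrm{err}_t$ be the maximum over the puzzles of block $t$. For a memory node $v$, let $\omega_v$ be the probability that the episode enters the memory lane at a position from which $v$ can be reached.

**Lemma C.2 (Audit).** Let $\mathcal C$ be any set of blocks in each of which $Q$ holds a key with index below $SH$. For every memory node $v$,
$$\frac14\sum_{t\in\mathcal C}\mathrm{err}_t+40B\,\omega_v\,\mathrm{err}_v\le\frac{B-|\mathcal C|}2+\frac B{40}.$$

*Proof.* The solver's value is $H/4$ plus one quarter of the expected sum of the biases met in an episode. Its value and the auditor's value add up to $H/2$.

Consider two deviations. In the first, the solver plays the correct arms for the held keys in the blocks of $\mathcal C$, and the correct parity at all memory nodes. In the second, the auditor steers to a worst puzzle in each block of $\mathcal C$, and to $v$ whenever it can. Neither gains more than $\epsilon$. So the expected total bias under the first exceeds that under the second by at most $8\epsilon=B\Delta/80$.

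Call a visit *regular* if no survey or probe precedes it. Block $t$ is visited regularly with a probability $\omega_t\in[1/4,1/2]$ that does not depend on the policy. Layer 0 is visited regularly with a probability $\bar\omega$. Neither deviation changes $\bar\omega$ or $\omega_v$. A survey or probe occurs with probability at most $\eta H$, and the total bias never exceeds $41B\Delta$.

In units of $\Delta$, the expected total bias under the first deviation is at least
$$(1-\zeta)\sum_{t\in\mathcal C}\omega_t+40B\bar\omega.$$
Under the second it is at most
$$\sum_{t\in\mathcal C}\omega_t(1-\mathrm{err}_t)+\frac{B-|\mathcal C|}2+40B(\bar\omega-\omega_v\mathrm{err}_v)+41B\eta H.$$
Subtract, and use $\zeta B+41B\eta H\le1\le B/80$. ∎

An approximate equilibrium may answer the puzzles wrongly in some blocks. The two registers protect the computation against this. Define two types for the triple $(f,X_0,X_1)$:

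- **I$(j)$:** for some $b$, the pointer holds $b$ and $X_b$ holds $z_j$.
- **II$(j)$:** for some $b$, $X_b$ holds $z_j$ and $X_{1-b}$ holds $z_{j+1}$.

Copying preserves both types.

**Lemma C.3 (Progress).** Let $j\le SH-4$. A block that starts in type I$(j)$ or II$(j)$ ends in a type with index between $j$ and $j+3$. This index can be taken larger than $j$ if the block starts in II$(j)$, or if it starts in I$(j)$ and $\mathrm{err}_t\le1/5$.

*Proof.* Consider Advance. In type II$(j)$, the new pointer is $1-b$ for either reading of $f$, which gives I$(j+1)$. In type I$(j)$ there are two cases. If $X_{1-b}$ shows $z_{j+1}$, its copy holds $z_{j+1}$, which gives II$(j)$. Otherwise its cautious reading cannot be $z_{j+1}$, and I$(j)$ persists.

Consider Write, from either type. There are three cases, and the last two occur only in type II$(j)$.

- The pointer shows $b$. Then $X_b$ is retained and the new pointer holds $b$, so I$(j)$ holds. If $Y$ holds $z_{j+1}$, then II$(j)$ holds as well. In type I this is because $Y$ is written. In type II it is because the old and new contents agree.
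- The pointer shows $1-b$. Then $X_{1-b}$ is retained, which gives I$(j+1)$.
- The pointer shows neither bit. Then nothing is written, and II$(j)$ persists.

Each operation thus raises the index by zero or one. If the block starts in II$(j)$, the first Advance raises it.

Suppose the block starts in I$(j)$ and $\mathrm{err}_t\le1/5$. Then $Q$ holds $z_j$. At each puzzle the solver plays $a^*_{j,t,l,g}$ with probability at least $4/5-\zeta\ge3/4$, so the puzzle shows the parity of this arm. By (11), $Y$ holds $z_{j+1}$. After Write the type is II$(j)$ or I$(j+1)$. After the second Advance the index exceeds $j$. ∎

**Lemma C.4 (Storage).** Every $Z_i$ holds $z_{iR}$.

*Proof.* Let $k\ge0$ be the largest integer such that $Z_1,\dots,Z_k$ hold their intended keys. Define $k'\ge k$ in the same way with "show". Suppose $k<M$. We first prove that one of the registers read by the door holds a key with index at least $(k+1)R$.

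The nodes $e_i$ and $p_i$ have output within $\zeta$ of 1 for $i\le k$. If $k'<M$, then $e_{k'+1}$ has output within $\zeta$ of 0, and so does $p_i$ for every $i>k'$. Hence $k-0.01\le\sigma\le k'+0.01$. The copies of $Z_1,\dots,Z_{k'}$ hold their keys. Therefore, if $\sigma+\theta$ is at distance at least $1/20$ from the integers, $F_\theta$ holds $z_{iR}$ with $i=\lfloor\sigma+\theta\rfloor\in[k,k']$.

*Case 1: $\sigma+1/3$ is at distance less than $1/20$ from an integer $i$.* Then $i\ge k+1$, and $F_{2/3}$ holds $z_{iR}$, as required.

*Case 2: otherwise.* The first block starts in type I$(iR)$ with $i\ge k$. Follow the types supplied by Lemma C.3. All indices stay below $J+3B+1\le SH-4$. Let $\mathcal C$ be the set of blocks that start in type I, and let $G$ be the number of blocks that raise the index. Then $B-|\mathcal C|\le G$. Each of the other $B-G$ blocks lies in $\mathcal C$ and has $\mathrm{err}_t>1/5$. Lemma C.2 gives
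$$\frac{B-G}{20}\le\frac G2+\frac B{40},$$
so $G\ge B/22\ge R$. Thus $X_0$ or $X_1$ finally holds a key with index at least $(k+1)R$.

In both cases, Lemma C.1 at the door gives $\omega_v\ge1/4$ for every node $v$ of $Z_{k+1}$. By the definition of $k$, one of these nodes has $\mathrm{err}_v>1/10$. Lemma C.2 with $\mathcal C=\emptyset$ now gives $B<B/2+B/40$, a contradiction. ∎

Rounding the solver's parity probabilities at $Z_M$ therefore recovers $z_J$ from $\pi$ alone.

### C.3 The last key takes long to find

**Lemma C.5 (Hidden parity).** Consider $M$ bandits with $A$ arms each, where bandit $g$ has one special arm $a_g^*$. With probability $1/H$ a pull returns a sign, and otherwise it returns nothing. The sign has mean $\Delta$ at the special arm and mean zero elsewhere. Let an adaptive procedure make at most
$$n_0=\Big\lfloor\frac{MAH}{60\Delta^2}\Big\rfloor$$
pulls. Compare the law of its transcript under uniform special arms with its law under uniform arms conditioned on the value of $\bigoplus_g\chi(a_g^*)$. Their total variation distance is at most $2^{-M/2}$.

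*Proof.* Work under the law in which all signs are fair. Let $\Lambda_{g,a}$ be the likelihood ratio for the hypothesis that arm $a$ of bandit $g$ is special. The densities of the two laws differ by
$$\pm\prod_g\frac1A\sum_a(-1)^{\chi(a)}\Lambda_{g,a}.$$
Put $\psi(y)=\sqrt{(y-1)^2+1/4}$ and $\Psi_g=\frac1A\sum_a\psi(\Lambda_{g,a})$. Since $\sum_a(-1)^{\chi(a)}=0$, the difference is at most $\prod_g\Psi_g$ in absolute value. Each $\Psi_g$ starts at $1/2$ and is always at least $1/2$.

For $y\ge0$ we have $\psi''=1/(4\psi^3)$ and $y\le3\psi$, so $y^2\psi''(y)\le9/2$. A pull multiplies one likelihood ratio by $1+\Delta$ or $1-\Delta$, each with probability $1/(2H)$. By Taylor's theorem, it raises the corresponding $\Psi_g$ in conditional expectation by at most
$$\frac{9\Delta^2}{AH}\le\frac{18\Delta^2}{AH}\Psi_g.$$
Consequently $\mathbb E\prod_g\Psi_g\le2^{-M}e^{0.3M}\le2^{-M/2}$. ∎

*Proof of Theorem 3.2.* Consider a learner that uses $N$ episodes, where $N+1<Jn_0$. In particular $N+1\le H^4S^2A/\epsilon^2$.

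Say that the learner *names* a string when its answers produce that string as a register reading at an $e_i$ node, a puzzle, an Advance pointer or the door. It names at most three strings per step. We also count the string decoded from its output at $Z_M$ as named in episode $N+1$. The keys other than $z_0$ enter the game only through comparisons with named strings, through the memory biases, and through (11).

For $j\ge1$, let $T_j$ be the first episode in which a key with index at least $j$ is named. Put $T_0=0$. By Lemma C.4, success implies $T_J\le N+1<Jn_0$. In that case one of the events
$$E_j=\{T_{j+1}\le N+1,\ T_{j+1}<T_j+n_0\},\qquad0\le j<J,$$
occurs. We fix $j$ and bound $\Pr(E_j)$ by changing the random game three times.

*First*, let every comparison with a named string treat the keys with index above $j$ as non-keys. The two interactions coincide until such a key is named, so $\Pr(E_j)$ does not change.

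*Second*, set the biases of all $Z_i$ with $iR>j$ to zero. After the first change, the door cannot lead to these registers. They are reached only by a probe from layer 1, which has probability at most $\eta$ per episode. Each visit contributes at most $\Delta'^2/H$ to the KL divergence. By the chain rule and Pinsker's inequality, $\Pr(E_j)$ changes by at most
$$\sqrt{N\eta\Delta'^2/H}\le\frac{25600}{S^2H^{3/2}}.$$

*Third*, remove the constraint (11) from the $BL$ groups with index $j$, one group at a time. To decide $E_j$ we may stop after episode $T_j+n_0-1$. An arm in such a group can be pulled only by naming $z_j$, and an episode visits each layer at most once. So each group receives at most $n_0$ pulls before we stop. Condition on the keys and on all other groups, and apply Lemma C.5. The total change in $\Pr(E_j)$ is at most $BL\,2^{-M/2}\le H\epsilon^4$.

In the resulting game, the whole interaction is independent of the random halves of the keys with index above $j$. The probability of naming any of them is at most $3H(N+1)\cdot SH\cdot2^{-L/2}$, and $2^{-L/2}\le\epsilon^4$.

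Summing over the $J\le SH$ values of $j$, the learner succeeds with probability at most
$$\frac{25600}{S\sqrt H}+SH^2\epsilon^4+3S^4H^7A\epsilon^2<\frac12.$$
This is an average over games, so the success probability is below $1/2$ in at least one game. A learner as in the theorem must therefore have $N\ge Jn_0-1$. Finally,
$$Jn_0=\Omega\Big(\frac{M^2AHB^3}{\epsilon^2}\Big)=\Omega\Big(\frac{H^4S^2A}{L^5\epsilon^2}\Big).\qquad∎$$
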